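# Entangled Missingness in a Single Network: The Minimax Error Is the Percolation Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical methods for entangled missingness, that is, missing data among dependent units, assume many independent copies of a small block. We determine what can be learned from one large network. We assume the usual graphical criterion for identification, leave the target law unrestricted, and allow an unknown local mechanism that is missing not at random. Suppose the missing units are stochastically dominated by independent dropout at rate $p$. We show that the limiting minimax error for the network average of an outcome in $[-1,1]$ is $\theta(p)$, the site percolation probability of the network. An explicit estimator gives the upper bound on every network of bounded degree. The matching lower bound holds on undirected networks with a regular giant component, including lattices and random regular graphs. On these networks consistent estimation is possible below the percolation threshold and impossible above it, even with a known logistic mechanism. On infinite networks, directed or not, the same threshold separates identification from non-identification, so the graphical criterion is no longer sufficient. The results allow missingness interference.

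## 1. Introduction

Records go missing in nearly every study. When their absence is related to unrecorded values, the analysis needs a model of that relation. For independent and identically distributed (i.i.d.) units, graphical models give a detailed account of which assumptions suffice [2, 3]. In particular, the full law is identified if no variable is joined to its own missingness indicator by an edge or a collider path [4]. This result builds on the no self-censoring model [5–7], and recent weighting algorithms treat wider classes of graphs [8].

Units in a social network are not independent. Srinivasan, Bhattacharya, Nabi, Ogburn and Shpitser [1] call the combination of dependence and missing data *entangled missingness*. They distinguish dependence among the underlying variables (target law dependence), dependence of one unit's response on other units (missingness process dependence), and effects of one unit's response on another's outcome (missingness interference). They extend the graphical criterion to all three, assuming i.i.d. blocks of fixed size. They expect their identification results to carry over to *full interference*, where the data form one network, and they leave estimation in that setting aside.

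Methods for one fully observed network exist [9, 10]. The missing data formulas of [1, 4] cannot be used there, because they reweight the event that every unit responds, which in a large network almost never occurs. Methods for partially observed networks have relied on parametric likelihoods [11–13]. Markov restrictions make long sequences with missing entries tractable, but with i.i.d. replicates [14].

We show that the single network problem is governed by percolation. To correct for the absence of a unit, we need the values of the neighbors who influenced it. If a neighbor is also missing, we need that neighbor's neighbors, and so on. The correction can be completed when this regress ends. In the worst case, nothing can be learned about the units for which it does not.

*Identification.* On an infinite network, the law of the fully observed counterfactuals is identified if all clusters of missing units are finite (Theorem 1). Above the percolation threshold it is not identified, and the worst-case ambiguity in a unit's mean is the probability that the unit reaches an infinite cluster (Theorem 2).

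*Estimation.* From one finite network we estimate the mechanism and the network average, with no mixing assumption. Up to a vanishing term, the error is at most the observed fraction of units attached to large missing clusters (Theorem 3).

*Optimality.* This bound cannot be improved (Theorem 4). The minimax error therefore converges to the percolation probability $\theta(p)$ (Theorem 5, our main result). For comparison, with no assumptions the error is the fraction of unrecorded outcomes [15], and with many blocks of fixed size it is zero.

Our proofs adapt several known ideas. Stopping at the boundary of a finite cluster resembles disagreement percolation [16]. The estimator uses local conditional likelihood [17] and conditionally centered residuals [18]. The finite lower bound uses the Edwards–Sokal coupling [19] and the comparison of dilute ferromagnets with percolation [20]. The infinite lower bound uses moment matching for multilinear polynomials, as in [21]. Percolation has also given impossibility results for reconstruction on graphs [22, 23] and for sparse data matrices [24]. In those problems connectivity of the observations makes inference possible. Here connectivity of the missing units prevents it.

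Sec. 2 gives background and Sec. 3 defines the model. Sec. 4 treats identification and Sec. 5 estimation. Sec. 6 applies the results to particular networks, and Sec. 7 lists open problems. Proofs are in the Appendix.

## 2. Missing Data, Full Interference, and Percolation

### 2.1. Entangled Missingness

Let $V$ be a finite or countable set of units. Unit $i$ responds if $R_i=1$, and $M=\{i:R_i=0\}$ is the missing set. Under missingness interference, the variable of unit $i$ has one counterfactual version for each response pattern of a finite set $\mathrm{aff}(i)$ of *affectors*. Let $X_i$ be the version in which $i$ and all its affectors respond. We assume it takes finitely many values. It is recorded exactly when every unit in
$$I(i)=\{i\}\cup\mathrm{aff}(i)$$
responds. Set-valued maps act on sets by union, so $I(T)=\bigcup_{i\in T}I(i)$.

The law of $(X,R)$ is the *full-observability law* of [1], and we call the law of $X$ the target law. Our positive results never use the other counterfactuals, and our counterexamples make them constant. We therefore take the observed data to be $R$ and the recorded $X_i$.

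For finite $V$, Theorem 4 of [1] identifies the law of $(X,R)$ when the other counterfactuals are not parents of indicators and there is no *e-colluding path*. This is an edge or a collider path, avoiding the observed proxies, between some $X_k$ and an indicator that indexes it. We count $R_k$ among those indicators.

### 2.2. Percolation

Let $\Pi_p$ contain each unit independently with probability $p$. We couple these sets so that they increase with $p$. A law has *level* $p$ if $M$ can be coupled to lie inside $\Pi_p$. This is a property of the observed law.

We use a standard fact, proved by revealing units one at a time. If each unit belongs to a random set with conditional probability at most $p$ given the other units, then the set can be coupled to lie inside $\Pi_p$. With "at least $p$", it can be coupled to contain $\Pi_p$.

On a finite undirected graph with $n$ vertices, let $\Gamma_p$ be a largest component of $\Pi_p$, with ties broken by a fixed rule. The following results are used only in Sec. 6.

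- On $\mathbb Z^d$, $d\ge2$, let $\theta(p)$ be the probability that the origin lies in an infinite component of $\Pi_p$. There is $p_c\in(0,1)$ such that component sizes have exponential tails for $p<p_c$ [25], while $\theta$ is positive and continuous on $(p_c,1]$ [26]. For $p>p_c$, $\mathbb E|\Gamma_p|/n\to\theta(p)$ on growing boxes [27], and hence on tori.
- On random $d$-regular graphs, $d\ge3$, $|\Gamma_p|/n$ converges in probability to $p(1-z^d)$, where $z$ is the smallest root in $[0,1]$ of $z=1-p+pz^{d-1}$. This limit is the percolation probability of the $d$-regular tree, and is positive exactly when $p>1/(d-1)$ [28].

## 3. Network Representation of Entangled Missingness

Each unit has a finite *neighborhood* $N(i)\subseteq V\setminus\{i\}$, and lies in finitely many neighborhoods. The *network* has an arrow from $i$ to each $j\in N(i)$. Put
$$B(i)=\{k:I(k)\subseteq N(i)\},\qquad \bar A=A\cup N(A),\qquad \partial A=\bar A\setminus A.$$
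Thus $X_{B(i)}$ is recorded whenever the neighbors of $i$ respond.

A nonempty set $A$ is a *clique* if $A\setminus\{i\}\subseteq N(i)$ for all $i\in A$. For a clique, put $D(A)=\bigcap_{i\in A}B(i)$. Since $i\notin N(i)$, we have $I(D(A))\subseteq\partial A$.

**Assumption 1.** For each clique $A$ there is a function $\gamma_A\ge0$ of $X_{D(A)}$ such that, for every $i$, almost surely
$$P(R_i=0\mid X,R_{-i})=P(R_i=1\mid X,R_{-i})\prod_{A\ni i,\;A\setminus\{i\}\subseteq M}\gamma_A .\tag{1}$$

This is the criterion of [1, 4] in odds ratio form [29]. Take a missing data graph on $(X,R)$ in which the indicators have finite Markov blankets. Let $j\in N(i)$ if $R_j$ lies in the blanket of $R_i$ or indexes a counterfactual in that blanket. The absence of e-colluding paths says that $i\notin N(i)$. For positive laws the Markov property then implies (1), as shown in Appendix A. The target law is unrestricted, and the indicators may depend on each other.

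We use three properties of networks.

- The network has *degree at most $\Delta$* if all $I(i)$ and $N(i)$ have at most $\Delta$ elements, and each unit lies in at most $\Delta$ sets of each kind.
- It is *symmetric* if $j\in N(i)$ implies $i\in N(j)$.
- It is *tight* if $N(i)=I(B(i))\neq\emptyset$ for all $i$. Every neighbor is then needed to record some variable on which $R_i$ may depend.

**Scenario 1 (contacts).** There is no missingness interference, and $N(i)$ is the set of contacts of $i$ in an undirected graph without isolated vertices. The network is symmetric and tight.

**Scenario 2 (households).** A participant's outcome depends on who else in the household takes part, so $I(i)$ is the household of $i$. The decision to take part depends on a nonempty set of adjacent households, whose union is $N(i)$. This network is also symmetric and tight, and it allows all three entanglements.

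Both of our lower bounds use a main-effects logistic regression. Let $X_k$ consist of an outcome $Y_k\in\{\pm1\}$ and signs $u_{ki}\in\{\pm1\}$, one for each $i$ with $k\in B(i)$. One may read $u_{ki}=1$ as "$k$ discourages $i$". In the *logistic mechanism* with coefficient $\beta$, the indicators are independent given $X$, and
$$\frac{P(R_i=0\mid X)}{P(R_i=1\mid X)}=\omega_i:=\exp\Big(\beta\sum_{k\in B(i)}u_{ki}\Big).\tag{2}$$
This satisfies Assumption 1 with $\gamma_{\{i\}}=\omega_i$ and all other factors equal to one. On a network of bounded degree, its response probabilities are bounded away from zero and one.

## 4. Identification in Infinite Networks

### 4.1. Identification Without Percolation

For finite $S$ and any $F\subseteq V$, let $C_S(F)$ be the set of units reached from $S$ by a directed path lying entirely in $F$. Paths of length zero are allowed. Let $\mathcal C(S)$ be the family of finite sets $C$ with $C_S(C)=C$, including the empty set. For $C\in\mathcal C(S)$,
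$$\{C_S(M)=C\}=\{R_C=0,\ R_{(S\cup\bar C)\setminus C}=1\}.\tag{3}$$
Define $w_C=\prod_{A\subseteq C}\gamma_A$, where the product is over cliques.

**Theorem 1.** *Suppose Assumption 1 holds. Let $S$ and $T$ be finite with $I(T)\subseteq S$. For every function $f$,*
$$\mathbb E\big[f(X_T,M\cap S)\,\mathbb I\{|C_S(M)|<\infty\}\big]=\sum_{C\in\mathcal C(S)}\mathbb E\big[f(X_T,C\cap S)\,w_C\,\mathbb I\{R_{S\cup\bar C}=1\}\big],\tag{4}$$
*and every term on the right is identified. Hence, if two such laws have the same observed law, their marginals on $(X_T,R_S)$ are within total variation distance $P(|C_S(M)|=\infty)$. If all missing clusters are almost surely finite, the full-observability law is identified.*

Formula (4) replaces the complete case by many locally complete cases. A fully responding region stands in for the same region with the cluster $C$ missing.

### 4.2. Non-Identification With Percolation

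Put $\theta_v(p)=P(|C_{I(v)}(\Pi_p)|=\infty)$. Let $p_c$ be the supremum of those $p$ for which $\theta_v(p)=0$ for all $v$.

**Theorem 2.** *Let the network be tight with degree at most $\Delta$, and let $0<q<p\le1$. There is $\beta=\beta(p,q,\Delta)$ with the following property. For each unit $v$ there are two laws $P^+,P^-$ of level $p$, both with mechanism (2), that have the same observed law and satisfy*
$$\mathbb E^+Y_v=-\mathbb E^-Y_v\ \ge\ \theta_v(q).$$

Consider all laws of level $p$ satisfying Assumption 1 on such a network. By Theorems 1 and 2, this model is identified if $p<p_c$ and is not identified if $p>p_c$.

The theorems also give the size of the failure. For an outcome $Y_v\in[-1,1]$ that is a function of $X_v$, the largest half-width of the identified set for $\mathbb EY_v$ lies between $\lim_{q\uparrow p}\theta_v(q)$ and $\theta_v(p)$. Since $\theta_v$ is monotone, it equals $\theta_v(p)$ for all but countably many $p$.

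## 5. Estimation from a Single Network

Now let $|V|=n$, and suppose we see one realization. Let $Y_v\in[-1,1]$ be a known function of $X_v$. The estimand is the average outcome had everyone taken part,
$$\psi=\frac1n\sum_{v}Y_v .$$
To learn the mechanism from one network, its factors must recur across the network.

**Assumption 2.** We have $\gamma_A=g(\ell_A)$. The *label* $\ell_A$ is a known function of $A$ and $X_{D(A)}$. There are $L$ labels in all, and cliques of different sizes have different labels. The unknown function $g$ takes values in $[0,\Lambda]$, for a known $\Lambda\ge1$.

The function $g$ is otherwise arbitrary, and $L$ may grow with $n$. Mechanism (2) satisfies the assumption with $L=3\Delta+1$ and $\Lambda=e^{\beta\Delta}$.

### 5.1. A Cluster Weighting Estimator

We estimate $g$ in order of increasing clique size. Write $\hat\gamma_A=\hat g(\ell_A)$, $\hat w_C=\prod_{A\subseteq C}\hat\gamma_A$ and $\hat w_A^-=\prod_{\emptyset\ne F\subsetneq A}\hat\gamma_F$. Set
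$$\hat g(\ell)=\min\left\{\Lambda,\ \frac{\sum_A\mathbb I\{\ell_A=\ell,\ R_A=0,\ R_{\partial A}=1\}}{\sum_A\mathbb I\{\ell_A=\ell,\ R_{\bar A}=1\}\,\hat w_A^-}\right\},\tag{5}$$
with $\hat g(\ell)=0$ if the denominator vanishes. For an integer $m\ge0$, define
$$\hat\psi_m=\frac1n\sum_v\ \sum_{C\in\mathcal C(I(v)),\,|C|\le m}Y_v\,\hat w_C\,\mathbb I\{R_{I(v)\cup\bar C}=1\},\qquad \hat\theta_m=\frac1n\#\{v:|C_{I(v)}(M)|>m\}.$$
All of these are functions of the observed data.

**Theorem 3.** *Let the network have degree at most $\Delta$, and suppose Assumptions 1 and 2 hold. There is $K=K(\Delta,\Lambda)\ge2$ such that, for every target law and every $m$,*
$$\mathbb E\Big[\big(|\hat\psi_m-\psi|-\hat\theta_m\big)_+\ \Big|\ X\Big]\le K^{m+1}\sqrt{L/n}.$$

By Markov's inequality, $\hat\psi_m\pm(\hat\theta_m+\alpha^{-1}K^{m+1}\sqrt{L/n})$ is a confidence interval with coverage at least $1-\alpha$. It requires no assumption on the level. For $m=0$, the interval $\hat\psi_0\pm\hat\theta_0$ is Manski's bound [15].

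### 5.2. The Minimax Error

**Theorem 4.** *Let the network be symmetric and tight with degree at most $\Delta$, and let $0<q<p'<p\le1$. For each $v$, let $j(v)\in I(v)$ be chosen as any function of $\Pi_{p'}$. There is $\beta=\beta(q,p',p,\Delta)$ such that, for every $t>0$, there are two laws $P^+,P^-$ of level $p$ with mechanism (2) satisfying*
$$\mathbb E^+\psi=-\mathbb E^-\psi\ \ge\ \frac1n\mathbb E\,\#\{v:j(v)\in\Gamma_q\}-\frac1t,\qquad \mathrm{KL}\big(P^+_{\rm obs}\,\|\,P^-_{\rm obs}\big)\le\frac{2\Delta t^2}{n}.$$

Taking $j(v)=v$ shows that a giant component in $\Pi_q$ rules out uniformly consistent estimation at every level $p>q$.

To match the constants, consider networks of degree at most $\Delta$ with $n\to\infty$. Suppose that for each $p$ the limits
$$\theta(p)=\lim_{m\to\infty}\lim_{n\to\infty}\frac1n\sum_vP\big(|C_{I(v)}(\Pi_p)|>m\big),\qquad \rho(p)=\lim_{m\to\infty}\lim_{n\to\infty}\frac1n\sum_vP\big(|C_{\{v\}}(\Pi_p)|>m\big)$$
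exist, as they do when the networks converge locally. Without missingness interference, $\theta=\rho$.

For symmetric networks, call $p>0$ *regular* if $\rho$ is left-continuous at $p$ and $\mathbb E|\Gamma_q|/n\to\rho(q)$ for all $q<p$ sufficiently close to $p$. The second condition says that almost all units in large clusters lie in the largest one.

**Theorem 5.** *For such a sequence of networks, the following hold.*

*(a) Fix $\Lambda$, let $L=o(n)$, and take $m=\lfloor\log(n/L)/(4\log K)\rfloor$. Then*
$$\limsup_{n\to\infty}\ \sup_P\ \mathbb E|\hat\psi_m-\psi|\le\theta(p),$$
*where the supremum is over all laws of level $p$ satisfying Assumptions 1 and 2.*

*(b) Suppose the networks are symmetric and tight, and $p$ is regular. For every $\varepsilon>0$ there is $\beta$, not depending on $n$, such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_P\ \mathbb E|\hat\psi-\psi|\ge\theta(p)-\varepsilon,$$
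*where the supremum is over laws of level $p$ with the known mechanism (2). The bound also holds for the estimand $\mathbb E\psi$, and it holds even if the estimator sees $o(n)$ further independent copies of the network.*

Thus, in any class from (a) that contains the logistic laws, **the minimax error tends to $\theta(p)$ as $n\to\infty$ and then $\Lambda\to\infty$.** The estimator that attains it does not need to know $p$.

## 6. Implications for Particular Networks

**Lattices.** Consider Scenario 1 on $d$-dimensional tori, $d\ge2$. By Sec. 2.2, every $p>p_c$ is regular and has $\theta(p)>0$, so uniformly consistent estimation is impossible.

For $p<p_c$ and $m=O(\log n)$, we have $\mathbb E\hat\theta_m=O(e^{-cm})$ for some $c>0$. With $L$ bounded and $m=\lfloor\log n/(2c+2\log K)\rfloor$, Theorem 3 gives the polynomial rate $n^{-c/(2c+2\log K)}$.

The failure above $p_c$ also occurs for stationary laws. On a torus the laws built in the proof of Theorem 4 are translation invariant. Take $p_c<q<p$ and $t=n^{1/4}$, and pass to subsequential weak limits. The mechanism and the level are preserved, since both are determined by finite-dimensional probabilities. This gives two stationary laws on $\mathbb Z^d$ with the same observed law and means $\pm\mu$, where $\mu\ge\theta(q)$.

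**Random contact networks.** For typical $d$-regular graphs, the threshold is $1/(d-1)$ and the minimax error is $p(1-z^d)$. With eleven contacts per person, the threshold is ten percent nonresponse. With three contacts, the error is $0$ for $p\le1/2$ and $p-(1-p)^3/p^2$ for $p>1/2$, which is about $0.42$ at $p=0.6$.

**Longitudinal data.** Suppose the units are time points and neighborhoods have bounded range. Then $p_c=1$, because a long enough run of responses blocks every path. Response probabilities bounded away from zero give a level below one, so Theorem 1 gives identification. More generally, on a tight network of bounded degree, Assumption 1 and uniform positivity guarantee identification if and only if $p_c=1$.

**Which entanglements matter.** The lower bounds combine target law dependence with missingness process dependence. They do not need missingness interference. Without process dependence the neighborhoods are empty and all clusters are finite. Without target law dependence, mechanisms such as (2) are harmless.

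**Proposition 6.** *Suppose the $X_i$ are independent, the $R_i$ are independent given $X$, and $P(R_i=1\mid X)=\pi_i(X_{B(i)})>0$. Within this model the full-observability law is identified, whether or not $M$ percolates.*

## 7. Discussion

In a single network the graphical criterion needs a companion condition: the missing units must not percolate. An investigator can check this condition directly, since $\hat\theta_m$ is computed from the network and the response pattern. When it fails, $\hat\theta_m$ measures the loss.

Several questions remain open.

- Theorem 4 needs symmetric neighborhoods, although Theorems 1–3 do not. We do not know the minimax error on general directed networks.
- The lower bounds let $\beta$ depend on the desired accuracy and use up to $\Delta+1$ bits per unit. For fixed $\Lambda$, or for one bit per unit, the minimax error may be smaller than $\theta(p)$.
- We have not optimized $K$ or found the best rate below the threshold.
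- Hidden variables that give an indicator an infinite Markov blanket are not covered.

## Appendix A. The Odds Ratio Factorization

**From the Markov property to Assumption 1.** This is the Hammersley–Clifford argument [17]. Suppose all finite configurations of $(X,R)$ have positive probability, and that $R_i$ is independent of all other variables given $(X_{B(i)},R_{N(i)})$. Let $O_i(x,F)$ be the odds of $R_i=0$ given $X=x$ and $M\setminus\{i\}=F$. For $C=\{i_1,\dots,i_k\}$ put
$$\Phi(C)=\sum_l\log O_{i_l}(x,\{i_1,\dots,i_{l-1}\}).$$
For large finite $T$, this is the logarithm of $P(X_T=x_T,M\cap T=C)/P(X_T=x_T,M\cap T=\emptyset)$. It therefore does not depend on the ordering of $C$. For any $i\in A$,
$$\lambda_A:=\sum_{F\subseteq A}(-1)^{|A\setminus F|}\Phi(F)=\sum_{F\subseteq A\setminus\{i\}}(-1)^{|A|-1-|F|}\log O_i(x,F).$$
The right side vanishes unless $A\setminus\{i\}\subseteq N(i)$, and it depends on $x$ only through $x_{B(i)}$. This holds for every $i\in A$. So $\lambda_A=0$ unless $A$ is a clique, in which case it is a function of $x_{D(A)}$. Möbius inversion gives (1) with $\gamma_A=e^{\lambda_A}$.

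**Lemma 7.** *Under Assumption 1, for finite $C$ and any bounded function $\phi$ of $(X,R_{V\setminus C})$,*
$$\mathbb E[\phi\,\mathbb I\{R_C=0,R_{\partial C}=1\}]=\mathbb E[\phi\,w_C\,\mathbb I\{R_{\bar C}=1\}].$$

*Proof.* Write $C=\{i_1,\dots,i_k\}$ and $C_l=\{i_1,\dots,i_l\}$. Every clique containing $i_l$ lies in $\bar C$. Applying (1) at $i_l$ therefore gives
$$\mathbb E[\phi\,\mathbb I\{M\cap\bar C=C_l\}]=\mathbb E\Big[\phi\,\mathbb I\{M\cap\bar C=C_{l-1}\}\prod_{i_l\in A\subseteq C_l}\gamma_A\Big].$$
Iterate from $l=k$ down to $l=1$, absorbing each product into $\phi$. Every clique in $C$ appears once. ∎

**A telescoping bound.** Write $w_A^-=\prod_{\emptyset\neq F\subsetneq A}\gamma_F$, so that $w_A=\gamma_Aw_A^-$ for a clique $A$. Let $\mathcal F$ be a finite family of cliques closed under taking nonempty subsets. Let $\gamma,\gamma'$ be two systems of factors on $\mathcal F$ with values in $[0,\Lambda]$, where $\Lambda\ge1$. Then
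$$\Big|\prod_{A\in\mathcal F}\gamma_A-\prod_{A\in\mathcal F}\gamma'_A\Big|\le\Lambda^{|\mathcal F|}\sum_{A\in\mathcal F}|\gamma_A-\gamma_A'|\,w_A'^{-}.\tag{6}$$
To see this, replace $\gamma_A$ by $\gamma'_A$ in order of nondecreasing $|A|$. When $A$ is reached, all factors of $w_A'^-$ are already present.

**Lemma 8.** *Suppose $P$ and $P'$ satisfy Assumption 1 and have the same observed law. Then for every finite $C$, $w_C=w_C'$ almost surely on $\{R_{\bar C}=1\}$.*

*Proof.* On this event both weights are functions of the observed data, so "almost surely" means the same under both laws. By (6), it suffices to show for each clique $A$ that $(\gamma_A-\gamma'_A)w_A'^-=0$ almost surely on $\{R_{\bar A}=1\}$.

We use induction on $|A|$. The induction hypothesis and (6) give $w_A^-=w_A'^-$ almost surely on $\{R_{\bar A}=1\}$. By Lemma 7,
$$P(X_{D(A)}=x,\,R_A=0,\,R_{\partial A}=1)=\gamma_A(x)\,\mathbb E\big[w_A^-\,\mathbb I\{X_{D(A)}=x,\,R_{\bar A}=1\}\big].$$
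The left side is an observed probability because $I(D(A))\subseteq\partial A$. The expectation on the right is also the same for both laws. So either $\gamma_A(x)=\gamma_A'(x)$, or $w_A'^-=0$ almost surely on $\{X_{D(A)}=x,R_{\bar A}=1\}$. ∎

## Appendix B. Proofs

### Proof of Theorem 1

Split the left side of (4) according to the value $C$ of $C_S(M)$. On that event $M\cap S=C\cap S$. Equation (3) and Lemma 7 turn each piece into the corresponding term on the right. That term is identified by Lemma 8, since $X_T$ is recorded when $R_S=1$.

Two laws with the same observed law therefore have marginals on $(X_T,R_S)$ with a common part of mass $P(|C_S(M)|<\infty)$. This gives the total variation bound. These marginals, over all $S$ and $T$, determine the law of $(X,R)$. ∎

### Controlling the level in the lower bounds

Both constructions fix $p'\in(q,p)$ and first draw a hidden set $H=\Pi_{p'}$. They then draw $X$ so that $u_{ki}=-1$ whenever $i\notin H$. Finally they draw $R$ from (2).

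By tightness $B(i)\neq\emptyset$, so a unit outside $H$ is missing with probability at most $e^{-\beta}$. Hence $M$ can be coupled to lie in the union of $H$ and an independent copy of $\Pi_{e^{-\beta}}$. We always take $\beta$ so large that $p'+e^{-\beta}\le p$, and then the law has level $p$. Write $b_i=|B(i)|$, so that $1\le b_i\le\Delta$.

### Proof of Theorem 2

**A reference law.** Condition on $H$. Write $u_i=(u_{ki})_{k\in B(i)}$ and $\pi_i=1/(1+\omega_i)$. Under the reference law $Q$, the blocks $u_i$, $i\in H$, are independent with probabilities proportional to $1/\pi_i$.

Let $\chi_i=\prod_{k\in B(i)}u_{ki}$. Since $Q(u_i)\pi_i$ is constant,
$$\mathbb E_Q[\chi_i\,\pi_i\,\phi(u_i)]=0\quad\text{whenever $\phi$ ignores at least one coordinate of $u_i$.}\tag{7}$$
Direct summation gives
$$\tau_i:=\mathbb E_Q\chi_i=\frac{(\sinh\beta)^{b_i}}{1+(\cosh\beta)^{b_i}}.$$
This tends to one as $\beta\to\infty$, uniformly in $i$. Take $\beta$ so large that $p'\tau_i^2\ge q$ for all $i$.

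**Transferring the percolation event.** Let $\kappa_i$, $i\in H$, be independent Bernoulli variables with means $\tau_i^2$, and put $H^\kappa=\{i\in H:\kappa_i=1\}$. Unconditionally, $H^\kappa$ stochastically contains $\Pi_q$.

The variables $o_i=\tau_i\chi_i$ and $\kappa_i$ both have first and second moments equal to $\tau_i^2$. So every multilinear polynomial $F$ satisfies
$$\mathbb E_QF(o)=\mathbb EF(\kappa),\qquad \mathbb E_QF(o)^2=\mathbb EF(\kappa)^2.\tag{8}$$

The indicator of $\{|C_{I(v)}(H^\kappa)|>m\}$ depends on finitely many $\kappa_i$. Write it as a multilinear polynomial $F_m(\kappa)$. These indicators decrease in $m$. Applying (8) to $F_m-F_{m'}$ shows that $F_m(o)$ converges in $L^2(Q)$ to some $h$ with
$$\mathbb E_Qh=\mathbb E_Qh^2=\alpha_H:=P\big(|C_{I(v)}(H^\kappa)|=\infty\mid H\big).$$
The convergence also holds in $L^2$ of the joint law of $(H,u)$, so $h$ can be taken jointly measurable.

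**The two laws.** If $\alpha_H>0$, draw $u$ with density $|h|/\mathbb E_Q|h|$ relative to $Q$, and set $Y_v=\pm\operatorname{sign}h$ under $P^\pm$. If $\alpha_H=0$, draw $u$ from $Q$ and let $Y_v$ be an independent fair sign under both laws. Set $Y_k=1$ for $k\ne v$.

When $\alpha_H>0$, we have $\mathbb E^\pm[Y_v\mid H]=\pm\alpha_H/\mathbb E_Q|h|$ and $\mathbb E_Q|h|\le\sqrt{\alpha_H}\le1$. Therefore
$$\mathbb E^+Y_v=-\mathbb E^-Y_v\ge\mathbb E\alpha_H\ge\theta_v(q).$$

**Equality of the observed laws.** For finite $T$, put $T^\circ=\{k:I(k)\subseteq T\}$. By inclusion–exclusion, the observed law is determined by the expectations of the functions $\mathbb I\{R_T=1\}\,\phi(X_{T^\circ})$. We compare these given $H$. They agree under $P^+$ and $P^-$ if $\alpha_H=0$ or $v\notin T^\circ$.

Otherwise $I(v)\subseteq T$. Write $\phi=\phi_0+Y_v\phi_1$, where $\phi_0,\phi_1$ depend only on the signs $u_{ki}$ with $k\in T^\circ$. The difference of the two expectations is a constant multiple of $\mathbb E_Q[h\,\phi_1\prod_{i\in T}\pi_i]$. It thus suffices to prove
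$$\mathbb E_Q\Big[F_m(o)\,\phi_1\prod_{i\in T}\pi_i\Big]=0\qquad\text{for }m\ge|T|.\tag{9}$$

Let $T'=\{i\in T\cap H:N(i)\not\subseteq T\}$. If $\kappa_i=0$ for all $i\in T'$, the cluster cannot leave $T$, and so $F_m(\kappa)=0$. Every monomial of $F_m$ therefore contains a variable indexed by some $i\in T'$.

Fix a monomial and such an $i$. By tightness some $k\in B(i)$ has $I(k)\not\subseteq T$, so $\phi_1$ ignores $u_{ki}$. In this monomial's contribution to (9), the block $u_i$ enters only through $o_i\pi_i\phi_1$. Integrating over $u_i$ first gives zero by (7). ∎

### Proof of Theorem 3

Condition on $X$ throughout. The constant $K$ depends only on $\Delta$ and $\Lambda$, and may increase from line to line.

**Counting.** Call $(v,C)$ *admissible* if $C\in\mathcal C(I(v))$ and $|C|\le m$. Its *footprint* is $I(v)\cup\bar C=I(v)\cup N(C)$, which has at most $\Delta(m+1)$ units. We use three bounds.

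1. Each $v$ has at most $2^{\Delta(m+1)}$ admissible sets. Indeed, exploring from $I(v)$ in a fixed order examines only the footprint, and the sequence of membership answers determines $C$.
2. Each unit lies in the footprints of at most $K^{m+1}$ admissible pairs, because it must be within $m$ directed steps of $I(v)$.
3. Each unit lies in at most $2^\Delta$ cliques. So an admissible $C$ contains at most $2^\Delta m$ cliques, and $w_C\le K^m$.

**Residuals.** Define
$$\xi(S,C)=\mathbb I\{R_{(S\cup\bar C)\setminus C}=1\}\big(\mathbb I\{R_C=0\}-w_C\,\mathbb I\{R_C=1\}\big).$$
This is a function of $R_{S\cup\bar C}$. By Lemma 7 it has mean zero given $R_{V\setminus C}$. So two residuals are orthogonal if their sets $S\cup\bar C$ are disjoint.

Let $\psi_m=n^{-1}\sum_vY_v\,\mathbb I\{|C_{I(v)}(M)|\le m\}$, so that $|\psi-\psi_m|\le\hat\theta_m$. Let $\tilde\psi_m$ be $\hat\psi_m$ computed with the true weights. By (3),
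$$\psi_m-\tilde\psi_m=\frac1n\sum_{(v,C)\text{ admissible}}Y_v\,\xi(I(v),C).$$
There are at most $nK^{m+1}$ terms. Each is bounded by $K^m$ and is orthogonal to all but $K^{m+1}$ terms. Hence
$$\mathbb E|\psi_m-\tilde\psi_m|\le K^{m+1}/\sqrt n.\tag{10}$$

**Estimated factors.** Put $e_A=|\gamma_A-\hat\gamma_A|\,\hat w_A^-\,\mathbb I\{R_{\bar A}=1\}$. Let $a_\ell$ and $\hat d_\ell$ be the numerator and denominator in (5). Let $d_\ell$ be that denominator with $w^-_A$ in place of $\hat w_A^-$. Truncation at $\Lambda$ cannot increase the error, so
$$\sum_{A:\ell_A=\ell}e_A=|g(\ell)-\hat g(\ell)|\,\hat d_\ell\le|a_\ell-g(\ell)d_\ell|+\Lambda|d_\ell-\hat d_\ell|.\tag{11}$$

For the first term, $a_\ell-g(\ell)d_\ell=\sum_{A:\ell_A=\ell}\xi(\emptyset,A)$. By orthogonality, its second moment is at most $K$ times the number of cliques with label $\ell$. There are at most $2^\Delta n$ cliques in all. Cauchy–Schwarz gives
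$$\sum_\ell\mathbb E|a_\ell-g(\ell)d_\ell|\le K\sqrt{Ln}.$$

For the second term, $F\subseteq A$ implies $\bar F\subseteq\bar A$, so (6) gives
$$|d_\ell-\hat d_\ell|\le K\sum_{A:\ell_A=\ell}\ \sum_{\emptyset\ne F\subsetneq A}e_F.$$
Sum (11) over the labels of cliques of size $s$. Each $F$ lies in at most $2^\Delta$ cliques, so
$$\mathbb E\sum_{|A|=s}e_A\le K\sqrt{Ln}+K\,\mathbb E\sum_{|A|<s}e_A.$$
Cliques have at most $\Delta+1$ units, so induction gives $\mathbb E\sum_Ae_A\le K\sqrt{Ln}$.

Finally, (6) and the counting bounds give
$$|\hat\psi_m-\tilde\psi_m|\le\frac{K^m}{n}\sum_{(v,C)\text{ admissible}}\ \sum_{A\subseteq C}e_A\le\frac{K^{m+1}}n\sum_Ae_A.$$
Together with (10) and $|\psi-\psi_m|\le\hat\theta_m$, this proves the theorem. ∎

### Proof of Theorem 4

**Construction.** Condition on $H=\Pi_{p'}$. Put $\eta=t/n$ and $n_j=\#\{v:j(v)=j\}$. Then $n_j\le\Delta$ and $\sum_jn_j=n$.

Place a hidden spin $y_i\in\{\pm1\}$ on each unit and a spin $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ on each edge. Define $X$ by
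$$Y_v=y_{j(v)},\qquad u_{ki}=1\iff i\in H\text{ and }\sigma_{ij}=y_i\text{ for all }j\in I(k).$$
Under $P^\pm$, given $H$, let the spins have probability proportional to
$$\exp\Big(\pm\eta\sum_jn_jy_j\Big)\prod_i(1+\omega_i).\tag{12}$$
Reversing all spins preserves every $u_{ki}$. So the two normalizing constants agree, and $\mathbb E^+\psi=-\mathbb E^-\psi$. By (2), the joint law of the spins and $M$ given $H$ has the same normalizing constant and weight
$$\exp\Big(\pm\eta\sum_jn_jy_j\Big)\prod_{i\in M}\omega_i.\tag{13}$$

**The observed laws are close.** Consider the map that reverses $y_i$ for all $i\in M$ and reverses $\sigma_{ij}$ on every edge with an endpoint in $M$. It preserves all $u_{ki}$ with $i\in M$, and hence the product in (13).

It also preserves the observed data. Suppose $X_k$ is recorded, so that $I(k)\cap M=\emptyset$. Then $Y_k=y_{j(k)}$ is unchanged. The sign $u_{ki}$ is unchanged for $i\in M$, as just noted. For $i\notin M$, none of the spins defining $u_{ki}$ is reversed.

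Let $\tilde P$ be the image of $P^-$ under this map. It has the same observed law as $P^-$, and by (13),
$$\log\frac{dP^+}{d\tilde P}=2\eta\sum_{j\notin M}n_jy_j.$$
For $j\notin M$, the spin $y_j$ appears in (13) only in the first exponential. Its mean under $P^+$ given $(H,M)$ is therefore $\tanh(\eta n_j)\le\eta n_j$. By data processing,
$$\mathrm{KL}(P^+_{\rm obs}\|P^-_{\rm obs})\le\mathrm{KL}(P^+\|\tilde P)\le2\eta^2\,\mathbb E\sum_jn_j^2\le\frac{2\Delta t^2}n.$$

**The means are far apart.** For $i\notin H$, the factor $1+\omega_i$ is constant. For $i\in H$, use $e^{\beta u}=e^{-\beta}\big(1+(e^{2\beta}-1)\mathbb I\{u=1\}\big)$ to write
$$1+\omega_i=\sum_{J\subseteq B(i)}c_i(J)\,\mathbb I\{u_{ki}=1\text{ for all }k\in J\},\qquad c_i(J)=\mathbb I\{J=\emptyset\}+e^{-\beta b_i}(e^{2\beta}-1)^{|J|}.$$
Substituting into (12) exhibits the spin law under $P^+$ as the marginal of a joint law of the spins and sets $\mathbf J=(J_i)_{i\in H}$.

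Given $\mathbf J$, the constraints are equalities between spins, and they partition the spins into classes. For a class $F$, put $n_F=\sum_{j:\,y_j\in F}n_j$. The classes carry independent signs with means $\tanh(\eta n_F)$. Since $x(1-\tanh\eta x)\le1/\eta$ for $x\ge0$,
$$\mathbb E^+[\psi\mid H,\mathbf J]=\frac1n\sum_Fn_F\tanh(\eta n_F)\ge\frac1n\max_Fn_F-\frac1t.\tag{14}$$
The law of $\mathbf J$ given $H$ is proportional to
$$\prod_{i\in H}c_i(J_i)\prod_F2\cosh(\eta n_F).$$

Call $i\in H$ *firm* if $J_i=B(i)$. By tightness, the spin of a firm unit is in the same class as the spins on all its edges. So the spins of a connected set of firm units lie in one class.

Replacing any $J_i$ by $B(i)$ merges at most $\Delta+1$ classes into one. Since $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$, this multiplies the product over classes by at least $2^{-\Delta}$. Given all the other sets $J_l$, the odds against $i$ being firm are therefore at most
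$$2^\Delta\,\frac{\sum_{J\ne B(i)}c_i(J)}{c_i(B(i))}=2^\Delta\left(\frac{1+e^{\beta b_i}}{(2\sinh\beta)^{b_i}}-1\right).$$
This tends to zero as $\beta\to\infty$, uniformly in $1\le b_i\le\Delta$, and does not involve $n$ or $t$.

Take $\beta$ so large that each $i\in H$ is firm with conditional probability at least $q/p'$. Given $H$, the firm units then stochastically contain an independent thinning of $H$ that keeps each unit with probability $q/p'$. This thinning has the law of $\Pi_q$ given $\Pi_{p'}=H$. In the resulting coupling,
$$\max_Fn_F\ge\#\{v:j(v)\in\Gamma_q\}.$$
Taking expectations in (14) completes the proof. ∎

### Proof of Theorem 5

**Upper bound.** With the stated $m$, we have $m\to\infty$ and $K^{m+1}\sqrt{L/n}\le K(L/n)^{1/4}\to0$. Cluster size increases with the missing set. So for any fixed $m_0$ and all large $n$,
$$\mathbb E\hat\theta_m\le\frac1n\sum_vP\big(|C_{I(v)}(\Pi_p)|>m_0\big).$$
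Apply Theorem 3, and let $n\to\infty$ and then $m_0\to\infty$.

**Lower bound.** Take $q<p'<p$ in the interval given by regularity. Choose $j(v)\in I(v)\cap\Gamma_{p'}$ when this set is nonempty, and $j(v)=v$ otherwise. Let $G$ be the union of the components of $\Pi_p$ with more than $m$ units, and put
$$E=(G\setminus\Gamma_q)\cup(G\setminus\Gamma_{p'}).$$
Each of $\Gamma_q$ and $\Gamma_{p'}$ either lies in $G$ or has at most $m$ units. Hence
$$|E|\le2|G|-|\Gamma_q|-|\Gamma_{p'}|+2m.$$

Suppose $|C_{I(v)}(\Pi_p)|>\Delta m$ and $I(v)\cap E=\emptyset$. Then $I(v)$ contains a unit of $G$, and that unit lies in $\Gamma_{p'}$. Since $\Gamma_{p'}$ is connected, it lies in $G$. So $j(v)\in G\setminus E\subseteq\Gamma_q$. It follows that
$$\#\{v:j(v)\in\Gamma_q\}\ge\#\{v:|C_{I(v)}(\Pi_p)|>\Delta m\}-\Delta|E|.$$
Take expectations, and let $n\to\infty$ and then $m\to\infty$. Since $\rho(p')\ge\rho(q)$,
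$$\liminf_n\frac1n\mathbb E\,\#\{v:j(v)\in\Gamma_q\}\ge\theta(p)-2\Delta\big(\rho(p)-\rho(q)\big).$$
By left-continuity we can choose $q$ so that the right side is at least $\theta(p)-\varepsilon$.

Suppose the estimator sees $k=o(n)$ independent networks in total. Apply Theorem 4 with $t=(n/k)^{1/4}$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $\delta_n=(\Delta kt^2/n)^{1/2}$, which tends to zero. We may assume $|\hat\psi|\le1$. Then
$$\mathbb E^+|\hat\psi-\psi|+\mathbb E^-|\hat\psi-\psi|\ge\mathbb E^+\psi-\mathbb E^-\psi-|\mathbb E^+\hat\psi-\mathbb E^-\hat\psi|\ge2\,\mathbb E^+\psi-2\delta_n.$$
The same inequalities hold with $\psi$ replaced by its expectation under each law. Since $t\to\infty$, we have $\liminf_n\mathbb E^+\psi\ge\theta(p)-\varepsilon$, which proves (b). ∎

### Proof of Proposition 6

Conditional independence gives
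$$\pi_i(x)=P(R_i=1\mid X_{B(i)}=x,\,R_{N(i)}=1)$$
for every $x$ of positive probability. So each $\pi_i$ is identified.

Fix $v$, and put $J=\{i:v\in B(i)\}$ and $T=I(v)\cup\bar J$. Both sets are finite. For $i\notin J$, the propensity $\pi_i$ does not involve $X_v$. By independence,
$$\mathbb E\Big[\mathbb I\{X_v=x,\,R_T=1\}\prod_{i\in J}\pi_i^{-1}\Big]=P(X_v=x)\ \mathbb E\prod_{i\in T\setminus J}\pi_i.$$
The left side is identified. The last factor is positive and does not depend on $x$. Normalizing identifies the law of each $X_v$, and hence the law of $(X,R)$. ∎

## References

[1] R. Srinivasan, R. Bhattacharya, R. Nabi, E. L. Ogburn and I. Shpitser. Graphical models of entangled missingness. arXiv:2304.01953, 2023.

[2] K. Mohan, J. Pearl and J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.

[3] R. Bhattacharya, R. Nabi, I. Shpitser and J. Robins. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.

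[4] R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

[5] I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*, 2016.

[6] M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika* 104, 2017.

[7] D. Malinsky, I. Shpitser and E. J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *J. Amer. Statist. Assoc.* 117, 2022.

[8] A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

[9] E. J. Tchetgen Tchetgen, I. R. Fulcher and I. Shpitser. Auto-g-computation of causal effects on a network. *J. Amer. Statist. Assoc.* 116, 2021.

[10] E. L. Ogburn, O. Sofrygin, I. Díaz and M. J. van der Laan. Causal inference for social network data. *J. Amer. Statist. Assoc.* 119, 2024.

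[11] K. J. Gile and M. S. Handcock. Analysis of networks with missing data with application to the National Longitudinal Study of Adolescent Health. *J. R. Stat. Soc. C* 66, 2017.

[12] I. E. Fellows and M. S. Handcock. Analysis of partially observed networks via exponential-family random network models. arXiv:1303.1219, 2013.

[13] S. Lunagómez and E. M. Airoldi. Bayesian inference from non-ignorable network sampling designs. arXiv:1401.4718, 2014.

[14] D. O. Scharfstein et al. Markov-restricted analysis of randomized trials with non-monotone missing binary outcomes: sensitivity analysis and identification results. arXiv:2105.08868, 2021.

[15] C. F. Manski. Anatomy of the selection problem. *J. Human Resources* 24, 1989.

[16] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.* 22, 1994.

[17] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. B* 36, 1974.

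[18] F. Comets and M. Janžura. A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35, 1998.

[19] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 1988.

[20] M. Aizenman, J. T. Chayes, L. Chayes and C. M. Newman. The phase boundary in dilute and random Ising and Potts ferromagnets. *J. Phys. A* 20, 1987.

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

[22] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[23] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30, 2020.

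[24] D. Salti and Y. Berchenko. Random intersection graphs and missing data. *AAAI*, 2020.

[25] T. Antunović and I. Veselić. Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. *J. Stat. Phys.* 130, 2008.

[26] M. Aizenman, H. Kesten and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.* 111, 1987.

[27] M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28, 1996.

[28] S. Janson. On percolation in random graphs with given vertex degrees. *Electron. J. Probab.* 14, 2009.

[29] H. Y. Chen. A semiparametric odds ratio model for measuring association. *Biometrics* 63, 2007.
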